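# HALFSPACE WEIGHTS OVER THE BEST BASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Håstad proved that some halfspaces on $\{-1,1\}^n$ need integer weights of order $n^{n/2}$, up to a factor $2^{O(n)}$. We ask how much of this cost is due to the choice of coordinates. Suppose that $1,x_1,\dots,x_n$ may be replaced by any $d$ Boolean functions, fixed once for all halfspaces. Sherstov (2008) introduced this model and showed that it requires weights $\Omega(2^{n/4}/(d\sqrt n))$.

We prove that the optimal weight is $(n/\log d)^{\Theta(n)}$ for all $n+1\le d\le 2^{n/5}$, and that it is
$$(n/\log d)^{(1/2+o(1))\,n}$$
whenever $\log d\le n/(\log n)^{\omega(1)}$. Thus no base of size $2^{n^{o(1)}}$ shortens the weights by even one percent, whereas a base of size $2^{\epsilon n}$ reduces them to $2^{O(n)}$.

The lower bound holds for every real matrix of rank $d$ that sign-represents the halfspace matrix. It exceeds anything that margin complexity can certify. The upper bound is attained by low-degree polynomials, which we construct from Gaussian measures on lattices.

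**Keywords.** Linear threshold functions, threshold weight, complexity measures of sign matrices, lattices.

**Subject classification.** 68Q17, 68Q32, 11H06.

## 1. Introduction

Every halfspace $f:\{-1,1\}^n\to\{-1,1\}$ is the sign of an integer combination of $1,x_1,\dots,x_n$ with coefficients at most $(n+1)^{(n+1)/2}$ in absolute value (Muroga *et al.* 1961). This bound is tight up to a factor $2^{O(n)}$ (Håstad 1994; Alon & Vũ 1997).

In his paper on halfspace matrices, Sherstov (2008, §6.1) allows the singletons to be replaced by an arbitrary *base* of Boolean functions $f_1,\dots,f_d$. Let $w(n,d)$ be the least $w$ for which some base of size $d$ expresses every halfspace as
$$f(x)\equiv\operatorname{sign}\big(a_1f_1(x)+\dots+a_df_d(x)\big),\qquad a_i\in\mathbb Z,\quad |a_i|\le w .$$
(Here $\operatorname{sign}0=0$.) He asks whether $d$ and $w$ can both be polynomial, and his Theorem 6.5 shows that they cannot:
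$$d\cdot w(n,d)=\Omega(2^{n/4}/\sqrt n).\tag{1.1}$$

This is consistent with the possibility that a few well-chosen functions bring the length of the weights down from $\frac12n\log n$ bits to $O(n)$. We therefore ask: *how large must a base be before it improves on the standard one, and by how much does it then improve?* We have not found this question in the literature.

**1.1. Size of the base vs. weight.** Our main result shows that the answer is governed by the ratio $n/\log d$.

THEOREM 1.1 (Weights over the best base). *Let $n$ be sufficiently large, let $n+1\le d\le2^{n/5}$, and put $\rho=n/\log d$. Then*
$$\log w(n,d)=\Theta(n\log\rho).$$
*If moreover $\rho\ge(\log n)^{\omega(1)}$, then $\log w(n,d)=(\frac12+o(1))\,n\log\rho$.*

For instance, with $d=2^{n^\alpha}$ and fixed $0<\alpha<1$, the optimal weight is $n^{(1-\alpha+o(1))n/2}$. Weights $2^{O(n)}$ are achievable exactly when $d=2^{\Omega(n)}$. When $\rho$ tends to infinity but is at most polylogarithmic, we do not determine the leading constant; our proofs place it between $1/2$ and $1$.

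**1.2. Rank vs. range.** The lower bound does not need the base functions to be Boolean or the coefficients to be integers. For a linear space $V$ of real functions on $\{-1,1\}^n$, define its *range* by
$$\operatorname{rng}(V)=\max_{f\text{ halfspace}}\ \min\{\|v\|_\infty:\ v\in V,\ f(x)v(x)\ge1\text{ for all }x\},$$
with $\min\varnothing=\infty$. If a real matrix $R$ sign-represents the halfspace matrix $[f(x)]_{f,x}$, then $\max|R_{f,x}|/\min|R_{f,x}|$ is at least the range of its row space.

THEOREM 1.2 (Lower bound for every space). *For every $\epsilon>0$ there is $\rho_0$ with the following property. If $d\ge n$ and $\rho=n/\log d\ge\rho_0$, then every space $V$ of dimension at most $d$ has $\operatorname{rng}(V)\ge\rho^{(1/2-\epsilon)n}$.*

The bound (1.1) comes from margin complexity, through a discrepancy estimate based on Goldmann *et al.* (1992). A matrix with $2^n$ columns has margin complexity at most $2^{n/2}$. No improvement of that estimate could therefore give a superexponential bound in the same way.

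**1.3. Polynomials.** Let $\mathcal P_D$ be the space of polynomials of degree at most $D$ on $\{-1,1\}^n$. It turns out to be essentially the best space of its dimension.

THEOREM 1.3 (Upper bound by polynomials). *For $n\ge2$ and $1\le D\le n$,*
$$\operatorname{rng}(\mathcal P_D)\le2^{O(n)}\min\Big\{\frac nD,\ \sqrt{\frac{n\log^3n}{D}}\Big\}^{n}.$$

Let $E(f,D)$ be the least error of a uniform approximation of $f$ from $\mathcal P_D$. Beigel (1994) gave a halfspace with $1-E(f,D)\le 2^{1-\Omega(n/D^2)}$, and Podolskii (2011) proved related weight bounds for threshold functions of higher degree. Sherstov (2013, 2021) obtained halfspaces with $1-E(f,D)\le2^{-\Omega(n)}$ for degrees up to $\Omega(n)$. Theorems 1.2 and 1.3 determine the exponent asymptotically.

COROLLARY 1.4 (Approximation of halfspaces). *If $1\le D\le n/(\log n)^{\omega(1)}$, then*
$$\max_{f\text{ halfspace}}E(f,D)=1-(D/n)^{(1/2+o(1))n}.$$

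**1.4. Our techniques.** For the upper bound, we smooth $\operatorname{sign}\langle u,x\rangle$ by adding integer Gaussian noise to $x$. This preserves the sign. It also concentrates the spectrum on frequencies $\theta$ for which $\theta u$ is close to an integer vector. Such simultaneous approximations were used for weight reduction by Frank & Tardos (1987). We replace each sine wave by a polynomial with small *relative* error, and bound the degree using the reverse Minkowski theorem of Regev & Stephens-Davidowitz (2024).

For the lower bound, we force a sign-representing function to grow level by level. This outline is due to Beigel (1994), and was applied to matrices by Buhrman *et al.* (2007). Like Håstad (1994), we use Fourier coefficients to simulate variables with about $\frac12\log\rho$ bits each. The growth within a level comes from a discrepancy estimate in the spirit of Goldmann *et al.* (1992). The new difficulty is that $V$ is arbitrary, so that it could recognize the levels and rescale them separately. We prevent this by choosing each level at random, in a way that makes it exchangeable with the levels below.

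**Organization.** Section 2 collects preliminaries, and Section 3 proves the upper bound. Sections 4 and 5 prepare the lower bound, which is proved in Section 6. Section 7 combines the two.

## 2. Preliminaries

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, $[q]=\{1,\dots,q\}$, and $e(t)=\exp(2\pi it)$.

**2.1. Weight and range.** The two quantities differ only by factors of order $d$.

PROPOSITION 2.1. *Some space $V$ of dimension at most $d$ has $\operatorname{rng}(V)\le d\cdot w(n,d)$. If $\dim\mathcal P_D\le d$, then $w(n,d)\le2d\operatorname{rng}(\mathcal P_D)$.*

PROOF. For the first claim, take the span of an optimal base. For the second, let $p\in\mathcal P_D$ satisfy $fp\ge1$. Its Fourier coefficients are at most $\|p\|_\infty$ in absolute value. Rounding the coefficients of $d\cdot p$ to integers changes each value by at most $d/2$, and so preserves the sign. □

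**2.2. Spanners.** We use Auerbach's lemma in the form given by Awerbuch & Kleinberg (2008).

LEMMA 2.2. *Let $S$ be a compact set whose span has dimension at most $d$. Then $S$ contains a* spanner: *at most $d$ elements of which every element of $S$ is a linear combination with coefficients in $[-1,1]$.*

PROOF. Among the bases of the span that lie in $S$, choose one with the largest absolute determinant, and apply Cramer's rule. □

Given a space $V$ of functions, we say that a point $x$ is *$C$-dominated* by a set $S$ if $|v(x)|\le C\max_{y\in S}|v(y)|$ for all $v\in V$. An empty maximum is $0$. The next lemma is the familiar leave-one-out argument; compare Clarkson (1995).

LEMMA 2.3. *Let $\dim V\le d$, and let $y_0,\dots,y_R$ be exchangeable random points. Then $y_0$ is $d$-dominated by $\{y_1,\dots,y_R\}$ except with probability at most $d/(R+1)$.*

PROOF. Apply Lemma 2.2 to the functionals $v\mapsto v(y_i)$. In every outcome, there are at most $d$ indices $i$ for which $y_i$ is not $d$-dominated by the remaining points. □

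**2.3. Lattices.** Write $\gamma(S)=\sum_{b\in S}\exp(-\pi\|b\|^2)$. The *discrete Gaussian* on a lattice $\Lambda\subset\mathbb R^N$ is the random vector $\xi\in\Lambda$ with probabilities proportional to $\exp(-\pi\|\xi\|^2)$. The following facts are standard (Banaszczyk 1993, 1995). For all $b\in\mathbb R^N$ and $T>0$,
$$\gamma(\Lambda+b)\le\gamma(\Lambda),\qquad \Pr[|\langle\xi,b\rangle|>T]\le2e^{-\pi T^2/\|b\|^2},\qquad\Pr[\|\xi\|>\sqrt N]\le2^{-N}.\tag{2.1}$$
We write $\Lambda^*$ for the dual lattice, give the zero lattice determinant 1, and put $\tau=10(\log N+2)$.

THEOREM 2.4 (Regev & Stephens-Davidowitz 2024). *If every sublattice of $\Lambda\subset\mathbb R^N$ has determinant at least $1$, then $\gamma(\tau\Lambda)\le3/2$.*

## 3. Upper bound

Throughout this section $N=n+1$ is sufficiently large. We first show that a Gaussian dual vector has small inner product with all short lattice vectors at once.

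LEMMA 3.1. *Let $\Lambda\subset\mathbb R^N$ have full rank, let $R\ge1$, and let $\xi$ be the discrete Gaussian on $\Lambda^*$. With probability at least $1-N^{-3}$, every $b\in\Lambda$ with $\|b\|\le R$ satisfies*
$$|\langle\xi,b\rangle|\le\min\{R\sqrt N,\ 2\tau^3R^2\}.$$

PROOF. By (2.1), the bound $R\sqrt N$ fails with probability at most $2^{-N}$.

For the other bound, choose a sublattice $\Lambda_1\subseteq\Lambda$ that minimizes $\det(\Lambda_1)\,\tau^{2\operatorname{rank}\Lambda_1}$. It is primitive. Let $\Lambda_2$ be the projection of $\Lambda$ onto $\Lambda_1^\perp$.

A sublattice of $\Lambda_2$ of rank $j$ has determinant $\det\Lambda'/\det\Lambda_1$, where $\Lambda'$ is its preimage in $\Lambda$. By minimality this is at least $\tau^{-2j}$. A primitive sublattice of $\Lambda_1^*$ of rank $j$ has determinant $\det\Lambda''/\det\Lambda_1$, where $\Lambda''$ is the part of $\Lambda_1$ orthogonal to it. This is at least $\tau^{2j}$. Theorem 2.4 now gives
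$$\gamma(\tau^3\Lambda_2)\le3/2,\qquad\gamma(\tau^{-1}\Lambda_1^*)\le3/2 .$$

The projection of $\xi$ onto the span of $\Lambda_1$ lies in $\Lambda_1^*$. Applying the first part of (2.1) to $\Lambda^*\cap\Lambda_1^\perp$ shows that this projection equals a given $\zeta$ with probability at most $e^{-\pi\|\zeta\|^2}$. It is therefore nonzero with probability at most
$$\gamma(\Lambda_1^*\setminus\{0\})\le\big(\gamma(\tau^{-1}\Lambda_1^*)-1\big)^{\tau^2}\le2^{-\tau^2}.$$

When it is zero, $\langle\xi,b\rangle$ depends only on the projection of $b$ to $\Lambda_2$. That lattice has at most $\frac32\exp(\pi\tau^6R^2)$ points of norm at most $R$. By (2.1), the probability that one of them has absolute inner product above $2\tau^3R^2$ with $\xi$ is at most $3\exp(-3\pi\tau^6R^2)$. The three failure probabilities sum to less than $N^{-3}$. □

LEMMA 3.2. *For every integer $J\ge1$ there is a polynomial $P$ of degree less than $20J$ such that*
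$$|\sin\pi t-P(t)|\le\begin{cases}2^{-J}|\sin\pi t|&\text{for }|t|\le J,\\ 2^{-20J}e^{2\pi(|t|+J)}&\text{for all real }t.\end{cases}$$

PROOF. Take the Hermite interpolant at the integers in $[-J,J]$, with the node $0$ repeated so that there are $20J$ nodes $t_i$ in all. The error is at most $\pi^{20J}\prod_i|t-t_i|/(20J)!$. Every factor of the product is at most $|t|+J$, and $s^{20J}/(20J)!\le e^s$ for $s=2\pi(|t|+J)$. This gives the second bound. For $|t|\le J$, one factor is $\operatorname{dist}(t,\mathbb Z)\le|\sin\pi t|$, and the first bound follows because $e^{4\pi}<2^{19}$. □

LEMMA 3.3 (Smoothing). *Let $N^{-1/2}\le\delta\le1$. Every halfspace $f$ has a polynomial $p$ of degree $O(\min\{\delta N,\ \delta^2N\log^3N\})$ with $\frac12(\delta/2)^N\le fp\le\frac32$.*

PROOF. Append a coordinate $1$ to each input, and write $f(x)=\operatorname{sign}\langle u,x\rangle$ with $u\in\mathbb Z^N$. By the bound of Muroga *et al.*, we may assume that $1\le|\langle u,x\rangle|\le2^{N^2}$. Put
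$$R=\delta\sqrt{2N},\qquad T=\min\{R\sqrt N,2\tau^3R^2\},\qquad J=\lceil2T\rceil+2,$$
and take $P$ from Lemma 3.2. Note that $\delta^2N\le J/2$ and $2^{1-J}\le N^{-3}$.

*Step 1: a smoothed sign function.* Let $z\in\mathbb Z^N$ have probabilities proportional to $\exp(-\pi\delta^2\|z\|^2)$, and let $Z=\langle u,z\rangle$. Then $\Pr[z=0]\ge(1+1/\delta)^{-N}\ge(\delta/2)^N$. By Poisson summation, there is $C_\delta>0$ such that
$$\mathbf E\,e(\langle z,y\rangle)=C_\delta\sum_{a\in\mathbb Z^N}\exp(-\pi\|y-a\|^2/\delta^2)\qquad(y\in\mathbb R^N).\tag{3.1}$$
Let $\mu$ be the measure on pairs $(\theta,a)\in\mathbb R\times\mathbb Z^N$ with density $C_\delta\exp(-\pi\|\theta u-a\|^2/\delta^2)$. Its marginal density in $\theta$ is $\mathbf E\,e(\theta Z)$, which is therefore nonnegative.

For an integer $s\ge1$,
$$\sin(2\pi s\theta)\cot(\pi\theta)=\cos(2\pi s\theta)+\sum_{|j|<s}e(j\theta).\tag{3.2}$$
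Hence
$$F(s):=\int_{|\theta|\le1/2}\sin(2\pi s\theta)\cot(\pi\theta)\,d\mu=\Pr[|Z|<s]+\tfrac12\Pr[|Z|=s],$$
and so $(\delta/2)^N\le F(s)\le1$.

*Step 2: the mass at each scale.* For $r>0$ let
$$M(r)=\int e^{-\pi\theta^2/r^2}d\mu=r\,\mathbf E\,e^{-\pi r^2Z^2}.$$
We claim that
$$M(r)\le4F(s)\max\{r,1/s\}.\tag{3.3}$$
Since $M(r)$ increases and $M(r)/r$ decreases, it suffices to treat $r=1/s$. The function $h(t)=\max\{0,1-|t|\}$ and the law of $Z$ both have nonnegative Fourier transforms. Thus $\mathbf E\,h(Z/s-j)\le\mathbf E\,h(Z/s)\le F(s)$ for every $j$. The integer translates of $h$ sum to $1$, so
$$\mathbf E\,e^{-\pi Z^2/s^2}\le F(s)\sum_{j\in\mathbb Z}\ \max_{|t-j|\le1}e^{-\pi t^2}\le4F(s).$$
This proves (3.3).

*Step 3: typical frequencies.* Let $\nu_r$ be the probability measure $e^{-\pi\theta^2/r^2}\mu/M(r)$. Call $a$ *$r$-tame* if $|\langle a,x\rangle|\le T$ for all inputs $x$ with $|\langle u,x\rangle|\le1/r$.

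Integrating out $\theta$ shows that under $\nu_r$ the probability of $a$ is proportional to $\exp(-\pi a^{\mathsf T}A^{-1}a)$, where $A=\delta^2I+r^2uu^{\mathsf T}$. In other words, $A^{-1/2}a$ is the discrete Gaussian on the dual of $A^{1/2}\mathbb Z^N$. The inputs in question have $\|A^{1/2}x\|^2\le\delta^2N+1\le R^2$. By Lemma 3.1,
$$\nu_r(a\text{ is not }r\text{-tame})\le N^{-3}.\tag{3.4}$$

Completing the square and using (3.1), we also have for every $b\in\mathbb R^N$
$$\mathbf E_{\nu_r}e^{2\pi\langle\theta u-a,b\rangle}=e^{\pi\delta^2\|b\|^2}\,\frac{r\,\mathbf E\big[e^{-\pi r^2Z^2}e(-\delta^2\langle z,b\rangle)\big]}{M(r)}\le e^{\pi\delta^2\|b\|^2}.\tag{3.5}$$

*Step 4: the polynomial.* Let $r$ run over $2^{-1},2^{-2},\dots,2^{-N^2}$. Put $\Theta_r=\{\theta:r/2<|\theta|\le r\}$, except that $\Theta_r=[-r,r]$ for the last value of $r$. Define
$$p(x)=\sum_r\int_{\theta\in\Theta_r,\ a\ r\text{-tame}}P\big(2\langle\theta u-a,x\rangle\big)\cot(\pi\theta)\,d\mu .$$
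The estimates below show that the integrals converge absolutely at every input. Hence $p$ is a polynomial of degree less than $20J$ on the cube.

Fix $x$, and put $s=|\langle u,x\rangle|$ and $t=2\langle\theta u-a,x\rangle$. Since $\langle a,x\rangle$ is an integer,
$$f(x)F(s)=\sum_r\int_{\theta\in\Theta_r}\sin(\pi t)\cot(\pi\theta)\,d\mu .$$
We compare the two sums term by term, using $\mu\le e^\pi M(r)\nu_r$ on $\Theta_r$.

Suppose that $rs\le1$. By (3.2), $|\sin(\pi t)\cot(\pi\theta)|\le2s$. For tame $a$ we have $|t|\le2+2T\le J$, so the first bound of Lemma 3.2 applies. By (3.4), the two terms differ by at most $e^\pi M(r)\cdot2s\cdot2N^{-3}$.

Suppose that $rs>1$. Then $r$ is not the last value, and $|\cot\pi\theta|\le1/r$ on $\Theta_r$. Taking $b=\pm2x$ in (3.5) gives $\mathbf E_{\nu_r}e^{2\pi|t|}\le2e^{4\pi\delta^2N}\le2e^{2\pi J}$. The second bound of Lemma 3.2 yields $\mathbf E_{\nu_r}|\sin\pi t-P(t)|\le2^{1-J}$. By (3.4), the two terms differ by at most $e^\pi M(r)\cdot r^{-1}\cdot2N^{-3}$.

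By (3.3), the difference is at most $16e^\pi N^{-3}F(s)$ in both cases. There are $N^2$ terms, so $|p(x)-f(x)F(s)|\le F(s)/2$. □

THEOREM 1.3 (Restated). *For $n\ge2$ and $1\le D\le n$, we have $\operatorname{rng}(\mathcal P_D)\le2^{O(n)}\min\{n/D,\ (n\log^3n/D)^{1/2}\}^n$.*

PROOF. We may assume that $n$ is large. For a large constant $C$, put
$$\delta=\max\Big\{\frac D{CN},\ \sqrt{\frac D{CN\log^3N}}\Big\}.$$
If $\delta\ge N^{-1/2}$, then Lemma 3.3 gives degree at most $D$, and so $\operatorname{rng}(\mathcal P_D)\le3(2/\delta)^N$. Otherwise the linear representation already gives $\operatorname{rng}(\mathcal P_D)\le N^{N/2+1}\le(2/\delta)^N$. □

## 4. Two facts about the cube

We turn to the lower bound. The first lemma simulates many large integer variables, of which only one group is active at a time, at a cost of about one Boolean variable each.

LEMMA 4.1 (Encoding). *Let $\ell$ be a sufficiently large integer, and let $q=2^{\lfloor\ell/2-\ell^{3/4}\rfloor}$. There is $m$ with $(1-\ell^{-1/3})2^\ell\le m\le2^\ell$ such that, for every $g\ge1$, the set $[m]\times[q]^g$ has an injection into $\{-1,1\}^{(g+1)2^\ell}$ under which all the functions*
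$$(i,a)\mapsto\mathbf 1[i=i_0],\qquad(i,a)\mapsto\mathbf 1[i=i_0]\,a_j\qquad(i_0\in[m],\ j\in[g])$$
*are restrictions of affine functions.*

PROOF. Identify $[m]$ with the set $\mathcal A$ of vectors $\alpha\in\mathbb F_2^\ell$ whose Hamming weight $|\alpha|$ is within $\ell^{2/3}$ of $\ell/2$. Chebyshev's inequality gives the bound on $m$.

Fix $\alpha\in\mathcal A$. Consider a maximal linear code supported inside $\alpha$ whose nonzero words have weight above $2\ell^{2/3}$. Its covering radius is at most $2\ell^{2/3}$, so its dimension is at least $|\alpha|-2\ell^{2/3}\log(\ell+1)\ge\log q$. Let $U$ be a subcode of dimension $\log q$. Since $|\alpha+\beta|=|\alpha|-|\beta|$ for $\beta\in U$, we have $(\alpha+U)\cap\mathcal A=\{\alpha\}$.

For $b\in[q]$, let $h_b:\mathbb F_2^\ell\to\{-1,1\}$ equal $1$ on exactly $b$ of the $q$ cosets of $U^\perp$, and $-1$ on the others. Put $\phi_{\alpha,b}(y)=(-1)^{\alpha\cdot y}h_b(y)$. The Fourier transform of $\phi_{\alpha,b}$ is supported on $\alpha+U$. Hence
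$$\hat\phi_{\alpha,b}(\alpha_0)=\mathbf 1[\alpha=\alpha_0]\,(2b/q-1)\qquad(\alpha_0\in\mathcal A).$$
Encode $(\alpha,a)$ by the truth tables of $\phi_{\alpha,a_1},\dots,\phi_{\alpha,a_g}$, followed by the $\pm1$ indicator vector of $\alpha$. Fourier coefficients are linear in the truth table, and the lemma follows. □

The second lemma says that in any space of small dimension, the value at a typical point is controlled by values near its antipode.

LEMMA 4.2 (Distant points). *Let $V$ be a space of dimension at most $d$ on $\{0,1\}^k$, and let $\lambda\ge2$ be a power of $2$. All but a fraction $4d\exp(-k/(12\lambda^2))$ of the points $x$ are $d^\lambda$-dominated by the points at Hamming distance at least $(1-1/\lambda)k$ from $x$.*

PROOF. Let $r=1+\log\lambda\le\lambda$. Write $x\oplus T$ for $x$ with the coordinates in $T$ flipped. For $U\subseteq[k]$, call $(x,U)$ *$j$-good* if $x$ is $d^j$-dominated by
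$$\{x\oplus T:\ T\subseteq U,\ |U\setminus T|\le k/\lambda\}.$$
For $0\le j\le r$, let $\epsilon_j$ be the probability that $(x,U)$ is not $j$-good, when $x$ is uniform and $U$ contains each coordinate independently with probability $2^{j-r}$. We must bound $\epsilon_r$.

A pair with $|U|\le k/\lambda$ is $0$-good. By the Chernoff bound, $\epsilon_0\le\exp(-k/(6\lambda))$.

Now draw $(x,U)$ as in the definition of $\epsilon_{j+1}$, and let $T_1,\dots,T_R$ be independent uniform subsets of $U$. The points $x,x\oplus T_1,\dots,x\oplus T_R$ are exchangeable. Each pair $(x\oplus T_i,U\setminus T_i)$ is distributed as in the definition of $\epsilon_j$. If all these pairs are $j$-good and their points $d$-dominate $x$, then $(x,U)$ is $(j+1)$-good. By Lemma 2.3,
$$\epsilon_{j+1}\le\frac d{R+1}+R\epsilon_j\qquad\text{for every integer }R\ge0.$$
If $\epsilon_j\le4d\alpha$ with $\alpha>0$, the choice $R=\lfloor1/(2\sqrt\alpha)\rfloor$ gives $\epsilon_{j+1}\le4d\sqrt\alpha$. Iterating $r$ times proves the claim, since $2^r=2\lambda$. □

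## 5. Growth across random hyperplanes

This section shows that a function in $V$ which changes sign across a random hyperplane must be very small at most points of that hyperplane. For a finite set $Y\subset\mathbb Z^t$, a function $h$ on $Y$, and $c\in\mathbb Z^t$, put
$$S_h(s)=\sum_{y\in Y:\ \langle c,y\rangle=s}h(y),\qquad\operatorname{var}_c(h)=\sum_{s\in\mathbb Z}|S_h(s+1)-S_h(s)|.$$

**5.1. One hyperplane.** We first reduce the problem to the variation of a few fixed functions.

LEMMA 5.1. *Let $V$ be a space of dimension at most $K$ on a finite nonempty set $Y\subset\mathbb Z^t$. There are $h_0,\dots,h_K:Y\to[-1,1]$ such that for all $c\in\mathbb Z^t$ and $0<\eta\le1$, all but at most*
$$\frac{2|Y|}{K^3}+\frac{4K^{13}}\eta\sum_{i=0}^K\operatorname{var}_c(h_i)$$
*points $x\in Y$ have the following property: if $v\in V$ and $v(y)\langle c,y-x\rangle\ge0$ for all $y\in Y$, then $|v(x)|\le\eta\|v\|_\infty$.*

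PROOF. Let $h_0=1$. Let $h_1,\dots,h_K$ be a spanner of $\{v\in V:\|v\|_\infty\le1\}$, padded with zeros. Put
$$\Delta(s)=\sum_i|S_{h_i}(s+1)-S_{h_i}(s)|,\qquad\Delta=\sum_s\Delta(s).$$
Let $U_x$ be the compact set of those $v\in V$ with $\|v\|_\infty\le1$ that satisfy the sign condition at $x$. Put $\sigma_x(y)=\max_{v\in U_x}|v(y)|$. We must count the points with $\sigma_x(x)>\eta$.

Partition $\mathbb Z$ into intervals $I$ of $K^7$ integers each. This partitions $Y$ into slabs $B_I=\{y:\langle c,y\rangle\in I\}$. Draw $x$ uniformly from $Y$, and draw $y_1,\dots,y_{K^4}$ independently and uniformly from the slab of $x$. These points are exchangeable. Say that $y$ *ties* with $x$ if $\langle c,y\rangle=\langle c,x\rangle$. If $\sigma_x(x)>\eta$, then one of three events occurs.

(a) *The points $y_i$ do not $K$-dominate $x$.* By Lemma 2.3, this has probability at most $K^{-3}$.

(b) *Some $y_i$ ties with $x$.* A given $y_i$ ties with probability at most
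$$\frac1{|Y|}\sum_I\max_{s\in I}S_{h_0}(s)\le\frac1{|Y|}\sum_I\Big(\frac{|B_I|}{K^7}+\sum_{s\in I}\Delta(s)\Big)=K^{-7}+\frac\Delta{|Y|}.$$
So (b) has probability at most $K^{-3}+K^4\Delta/|Y|$.

(c) *Some $y_i$ does not tie with $x$ and has $\sigma_x(y_i)>\eta/K$.* Fix $x\in B_I$ and put $s=\langle c,x\rangle$. Let $I^+$ be the union of $I$ and its two neighboring intervals. For $v\in U_x$, the sign condition gives
$$\sum_{y\in B_I\text{ not tied}}|v(y)|\le\sum_{j=1}^{K^7}\big(S_v(s+j)-S_v(s-j)\big)\le K^7\sum_{s'\in I^+}\Delta(s').$$
If $v_1,v_2,\dots$ is a spanner of $U_x$, then $\sigma_x\le\sum_i|v_i|$. The same bound therefore holds for $\sigma_x$ in place of $|v|$, with $K^8$ in place of $K^7$. Averaging over $x$,
$$\mathbf E\big[\sigma_x(y_1)\,\mathbf 1[y_1\text{ does not tie}]\big]\le3K^8\Delta/|Y|.$$
By Markov's inequality and a union bound, (c) has probability at most $3K^{13}\Delta/(\eta|Y|)$.

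Adding the three bounds proves the lemma. □

For an integer $W\ge1$, a *$W$-random* vector has independent entries distributed as $\operatorname{Bin}(2W^2,\frac12)-W^2$. Each entry has characteristic function $\cos^{2W^2}(\pi\theta)$, mean absolute value at most $W$, and no atom above $1/W$. Hence for $W$-random $c\in\mathbb Z^t$, any $q\ge2$, and any $z\ne0$,
$$\mathbf E\big[q\|c\|_1+2\big]\le2tqW,\qquad\Pr[\langle c,z\rangle=0]\le1/W.\tag{5.1}$$
Let $\operatorname{imp}(Y)$ be the number of ordered pairs in $Y$ whose difference is *imprimitive*, meaning that its entries do not have greatest common divisor 1. The zero vector is imprimitive.

LEMMA 5.2. *Let $q\ge2$, $Y\subseteq[q]^t$ and $h:Y\to[-1,1]$. For $W$-random $c$,*
$$\mathbf E\operatorname{var}_c(h)\le5\sqrt t\,q^2\,|Y|/W+2\sqrt{tqW\operatorname{imp}(Y)}.$$

PROOF. By Parseval's identity,
$$\mathbf E\sum_s\big(S_h(s+1)-S_h(s)\big)^2=\sum_{y,y'\in Y}h(y)h(y')\,\Phi(y-y'),$$
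where
$$\Phi(z)=\int_{-1/2}^{1/2}4\sin^2(\pi\theta)\prod_{i}\cos^{2W^2}(\pi\theta z_i)\,d\theta\ \in[0,2].$$

Let $z=y-y'$ be primitive, and choose $b\in\mathbb Z^t$ with $\langle b,z\rangle=1$ and $\|b\|_1$ minimal. Then $\|b\|_1\le2q$. To see this, write $1$ as a sum of $\|b\|_1$ terms $\pm z_i$. Order them so that a positive term is added whenever the running sum is below $1$, and a negative term whenever it is above $1$. The running sums stay in $(-q,q)$. By minimality they are distinct, and they reach $1$ only at the end.

It follows that for $|\theta|\le1/2$, some $\theta z_i$ is at distance at least $|\theta|/(2q)$ from $\mathbb Z$. Since $|\cos\pi\alpha|\le\exp(-\pi^2\operatorname{dist}(\alpha,\mathbb Z)^2/2)$,
$$\Phi(z)\le\int_{\mathbb R}4\pi^2\theta^2\exp\Big(-\frac{\pi^2W^2\theta^2}{4q^2}\Big)d\theta\le10\,(q/W)^3 .$$
The expected sum of squares is thus at most $10(q/W)^3|Y|^2+2\operatorname{imp}(Y)$. The sum has at most $q\|c\|_1+2$ nonzero terms. The Cauchy–Schwarz inequality and (5.1) complete the proof. □

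**5.2. Many hyperplanes.** One hyperplane gains a factor of about $W$ and shrinks the set by about the same factor. Repeating the step gains a factor close to the size of the whole grid.

Given $c_1,\dots,c_L$, write $y\succ x$ if the sequence $\langle c_1,y-x\rangle,\dots,\langle c_L,y-x\rangle$ has a nonzero term and the first such term is positive.

LEMMA 5.3 (Growth). *Let $t,q\ge2$ and $K,L,W$ be positive integers with $K\ge\max\{t,q,10L,25\}$, $W\ge K^{20}$, and*
$$(2tqW)^LW^2\le q^t,\qquad(2tq)^L\,q\,(2/3)^t\,W^3\le1.\tag{5.2}$$
*Let $V$ be a space of dimension at most $K$ on $[q]^t$, and let $c_1,\dots,c_L$ be independent and $W$-random. Call $x$* pinned *if*
$$|v(x)|\le(K^{20}/W)^L\|v\|_\infty$$
*for every $v\in V$ that is nonnegative on $\{y:y\succ x\}$ and nonpositive on $\{y:x\succ y\}$. Then the expected fraction of points that are not pinned is at most $K^{-2}$.*

PROOF. Put $\eta=K^{20}/W$. An *$i$-class* is a nonempty level set of $y\mapsto(\langle c_1,y\rangle,\dots,\langle c_i,y\rangle)$. Start with $Y_0=[q]^t$. To obtain $Y_i$, apply Lemma 5.1 with $c=c_i$ to the part of $Y_{i-1}$ in each $(i-1)$-class, and delete the exceptional points. The functions $h_0,\dots,h_K$ used at this stage do not depend on $c_i$.

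Let $A$ be the number of $(i-1)$-classes, and let $B$ be the sum of $\operatorname{imp}$ over them. Two uniform points of the grid are congruent modulo a given integer $p\ge2$ with probability at most $(2/3)^t$. A nonzero imprimitive difference is divisible by some $p$ with $2\le p<q$. So (5.1) gives
$$\mathbf EA\le(2tqW)^{i-1},\qquad\mathbf EB\le q^t+q^{2t}\cdot q(2/3)^t\,W^{1-i}.$$
Fix $j\in\{0,\dots,K\}$. By Lemma 5.2, the Cauchy–Schwarz inequality and (5.2), the expected sum of $\operatorname{var}_{c_i}(h_j)$ over the classes is at most
$$K^3q^t/W+2\sqrt{tqW\cdot\mathbf EA\cdot\mathbf EB}\le(K^3+2)\,q^t/W.$$
Summing over $j$ gives at most $2K^4q^t/W$. Stage $i$ therefore deletes at most $10q^t/K^3$ points in expectation. All $L$ stages together delete at most $q^t/K^2$.

It remains to show that every $x\in Y_L$ is pinned. Let $v$ be as in the definition, and let $M_i$ be the maximum of $|v|$ over the points of $Y_i$ in the $i$-class of $x$. If $y$ is such a point, then $v(y')\langle c_i,y'-y\rangle\ge0$ for all $y'$ in the $(i-1)$-class of $x$. Since $y$ was not deleted, $|v(y)|\le\eta M_{i-1}$. Hence $|v(x)|\le M_L\le\eta^LM_0$. □

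## 6. Lower bound

THEOREM 1.2 (Restated). *Let $d\ge n$ and $\rho=n/\log d$. Every space $V$ of dimension at most $d$ has $\log\operatorname{rng}(V)\ge(\frac12-o(1))\,n\log\rho$, where $o(1)$ tends to zero as $\rho\to\infty$, uniformly in $n$ and $d$.*

PROOF. We assume throughout that $\rho$ is sufficiently large.

*Step 1: parameters.* Let $\lambda$ be the least power of $2$ that is at least $\log\rho$, and put $g=\lambda^2$. Let $\ell$ be the largest integer with $\lambda^3\lceil\log d\rceil(g+1)2^\ell\le n$. Let $k$ be the largest multiple of $\lambda$ with $k(g+1)2^\ell\le n$. Take $m$ and $q$ from Lemma 4.1. Then
$$k\ge\lambda^3\log d,\qquad kgm=(1-o(1))\,n,\qquad\log q=(\tfrac12-o(1))\log\rho.\tag{6.1}$$
Put
$$k'=(1-1/\lambda)k,\qquad t=gk',\qquad K=2^k,\qquad W=K^\lambda,\qquad L=(\lambda-2)\log q .$$
We have $t,q\le n\le d\le K$ and $L\le\lambda^2$, and so $(2tq)^L\le d^{3\lambda^2}\le K$. Also $q^t=W^{L+\log q}$ and $(2/3)^t\le W^{-(\lambda-1)/2}$. The hypotheses of Lemma 5.3 follow. By (6.1), the exceptional fraction in Lemma 4.2 is at most $d^{-2}$.

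Let $X=([m]\times[q]^g)^k$. A point $x\in X$ consists of $k$ *blocks* $x_r$. Each block has an *index* in $[m]$ and a *value* $\operatorname{val}(x_r)\in[q]^g$. Encode the blocks by Lemma 4.1, and set the unused variables to $1$. In this way we regard $X$ as a subset of $\{-1,1\}^n$.

*Step 2: a random halfspace.* Put $X_{m-1}=X$. For $j=m-1,\dots,1$ in turn, generate *level $j$* as follows.

- Draw independent $W$-random vectors $c_{j,1},\dots,c_{j,L}\in(\mathbb Z^g)^k$.
- Independently, draw $z_j$ uniformly from $X_j$.
- Let $X_{j-1}$ consist of the points of $X_j$ whose index differs from that of $z_j$ in every block.

Thus $X_j$ is a product set, which permits $j+1$ indices and all values in each block. Define
$$\psi_{j,i}(x)=\sum_r\big\langle(c_{j,i})_r,\ \operatorname{val}(x_r)-\operatorname{val}((z_j)_r)\big\rangle,$$
where $r$ runs over the blocks in which $x$ and $z_j$ have the same index. For $x\in X$, let $f(x)$ be the sign of the first nonzero term of
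$$\psi_{m-1,1}(x),\dots,\psi_{m-1,L}(x),\ \ \dots,\ \ \psi_{1,1}(x),\dots,\psi_{1,L}(x),\ \ 1 .$$
By Lemma 4.1, these functions are affine in the encoding. A combination of them with rapidly decreasing positive coefficients has sign $f$ on $X$. After a small perturbation of its constant term, it extends $f$ to a halfspace on the whole cube.

*Step 3: discarding exceptional points.* We construct sets $Y_j\subseteq X_j$ such that $Y_j$ depends only on the levels above $j$. Start with $Y_{m-1}=X$. Given $Y_j$ with $j\ge1$, condition on the levels above $j$ and perform two rounds of deletion.

For $T\subseteq[k]$ with $|T|=k'$, a *$T$-grid* is a subset of $X_j$ obtained by fixing all indices, and all values outside $T$. The $T$-grids partition $X_j$ into copies of $[q]^t$. On each of them, apply Lemma 5.3 to the space $\{v\mathbf 1_{Y_j}:v\in V\}$ and the restrictions of $c_{j,1},\dots,c_{j,L}$ to $T$. Let $Y_j'$ consist of the points of $Y_j$ that are pinned in their $T$-grid for every $T$. Then
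$$\mathbf E\,|Y_j\setminus Y_j'|/|X_j|\le2^kK^{-2}\le d^{-2}.$$
Observe that $Y_j'$ does not depend on $z_j$.

For $x\in X_{j-1}$, consider the $k$-dimensional cube $Q=\prod_r\{x_r,(z_j)_r\}\subseteq X_j$. Put $x$ in $Y_{j-1}$ if both of the following hold:

- $x\in Y_j'$;
- with respect to the space $\{v\mathbf 1_{Y_j'}:v\in V\}$, the point $x$ is $d^\lambda$-dominated by the points of $Q$ that differ from it in at least $k'$ blocks.

To estimate the size of $Y_{j-1}$, condition also on the vectors $c_{j,i}$. Draw $z_j$, and then draw $x$ uniformly from $X_{j-1}$. The pair $(x,z_j)$ is uniform among the pairs in $X_j$ whose indices differ in every block. This distribution is invariant under exchanging the two points in any one block. Hence $x$ is uniform in $X_j$, and given $Q$ it is uniform in $Q$. By Lemma 4.2,
$$\mathbf E\,|Y_{j-1}|/|X_{j-1}|\ge|Y_j'|/|X_j|-d^{-2}.$$

Summing over the levels gives $\mathbf E\,|Y_0|/|X_0|\ge1-2m/d^2>0$. Fix an outcome in which $Y_0$ is nonempty.

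*Step 4: growth.* Let $v\in V$ satisfy $fv\ge1$. We claim that for every $x\in Y_{j-1}$ there is $y\in Y_j$ with
$$|v(y)|\ge d^{-\lambda}(W/K^{20})^L\,|v(x)|.\tag{6.2}$$

By the definition of $Y_{j-1}$, there is $x'\in Q\cap Y_j'$ with $|v(x')|\ge d^{-\lambda}|v(x)|$ that agrees with $z_j$ on a set $T$ of $k'$ blocks. Let $y$ range over the $T$-grid of $x'$. All forms of levels above $j$ vanish at $y$, because $y\in X_j$. Each block of $y$ outside $T$ either equals the corresponding block of $z_j$ or has a different index, so it contributes nothing at level $j$. Therefore
$$\psi_{j,i}(y)=\sum_{r\in T}\big\langle(c_{j,i})_r,\ \operatorname{val}(y_r)-\operatorname{val}(x'_r)\big\rangle .$$
It follows that $f(y)=1$ when $y\succ x'$, and $f(y)=-1$ when $x'\succ y$. Thus $v\mathbf 1_{Y_j}$ satisfies the sign conditions of Lemma 5.3 at $x'$. Since $x'$ is pinned and lies in $Y_j$, we obtain (6.2).

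Start from a point of $Y_0$, where $|v|\ge1$, and apply (6.2) for $j=1,\dots,m-1$. By (6.1),
$$\log\|v\|_\infty\ge(m-1)\big((\lambda-20)(\lambda-2)\,k\log q-\lambda\log d\big)=(1-o(1))\,kgm\log q=(\tfrac12-o(1))\,n\log\rho.\qquad\square$$

REMARK 6.1. *No single halfspace is hard for every base, since it could be included in the base. The distribution in Step 2, however, depends only on $n$ and $d$. For each $V$, it produces a hard halfspace with probability at least $1-2/d$.*

## 7. The trade-off

PROOF (of Theorem 1.1). If $\rho$ exceeds a large constant, then Theorem 1.2 and Proposition 2.1 give
$$\log w(n,d)\ge(\tfrac12-o(1))\,n\log\rho-n/\rho .$$
If $\rho$ lies between $5$ and that constant, then (1.1) gives $w(n,d)=\Omega(2^{n/20}/\sqrt n)$. In this range, that again means $\log w(n,d)=\Omega(n\log\rho)$.

For the upper bound, let $D=\max\{1,\lfloor n/(4\rho\log\rho)\rfloor\}$, so that $n/D\le8\rho\log\rho$. If $D=1$, then $\dim\mathcal P_D=n+1\le d$. Otherwise, since $4e\rho\log\rho\le\rho^4$ for $\rho\ge5$,
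$$\dim\mathcal P_D\le(en/D)^D\le(4e\rho\log\rho)^{n/(4\rho\log\rho)}\le2^{n/\rho}=d.$$
Proposition 2.1 and Theorem 1.3 now give
$$\log w(n,d)\le n\min\big\{\log(\rho\log\rho),\ \tfrac12\log(\rho\log\rho)+\tfrac32\log\log n\big\}+O(n).$$
This is always $O(n\log\rho)$. It is $(\frac12+o(1))\,n\log\rho$ when $\rho\ge(\log n)^{\omega(1)}$. □

PROOF (of Corollary 1.4). Let $B$ be the least value of $\|p\|_\infty$ over $p\in\mathcal P_D$ with $fp\ge1$. Rescaling shows that $1-E(f,D)=2/(B+1)$. It therefore suffices to prove that $\operatorname{rng}(\mathcal P_D)=(n/D)^{(1/2+o(1))n}$. The upper bound is Theorem 1.3. The lower bound is Theorem 1.2 with $d=\dim\mathcal P_D$, for which $\rho\ge(n/D)/\log(en/D)$. □
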